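\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Frob}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\TV}[1]{\Vert#1\Vert_{\mathrm{TV}}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{From Posterior Consistency to Oracle Inference for Small Changes in a Stationary Graph with Shared Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shared-parameter time series models flag a conditional relationship as changed when a credible interval for the change excludes zero. We show that such inference can be justified by little more than posterior consistency. Consider two Gaussian autoregressive series of fixed order and comparable lengths, with common latent dynamics, well-conditioned spectra and $n$ observations in all. Let the change be a priori independent of the length-weighted average of the two regimes. The prior on that average is arbitrary, provided that the posterior contracts at a rate $\eps_n=o(1/\log n)$. For a change of fixed dimension and size $o\{1/(\eps_n\sqrt{n\log n})\}$, with a regular prior, we prove a Bernstein--von Mises theorem with the variance of an oracle who knows all shared parameters. The bound on the size is sharp up to $\sqrt{\log n}$. More generally, the posterior of a small sparse change merges in total variation with the oracle posterior. In the sparse spOUTAR model with boundedly many changes, this allows $o(n/\log^3 n)$ variables and tied latent spectra. The results follow from a finite-sample inequality for two-sample experiments that involves no entropy of the nuisance parameter and no invariance of its prior.
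\end{abstract}

\noindent{\bf Keywords:} Bernstein--von Mises theorem, Credible intervals, Shared parameters, Stationary graph

\section{Introduction}

A recession splits an economic record in two, and one wants to know which conditional relationships differ between the parts. Ghosh et al.\ (2025) studied this question for the Great Recession with the spOUTAR model, a shared-parameter version of the orthogonally rotated time series model of Roy et al.\ (2024). Each period has its own Cholesky factor, while the scales, the rotation and the latent autoregressions are common. An edge is reported as changed when the credible interval for the corresponding entry of $\Omega_2-\Omega_1$ excludes zero. The theory in both articles gives a contraction rate for a single precision matrix, which does not tell us whether these intervals have their stated level.

There are reasons for doubt. The shared parameters are numerous, their priors shrink, and the rotation is not identified when two latent spectra coincide. General semiparametric Bernstein--von Mises theorems (Bickel and Kleijn, 2012; Castillo, 2012a; Castillo and Rousseau, 2015) ask for control of a likelihood expansion over a whole neighborhood of the nuisance parameter. This is usually obtained from an entropy integral or from a rate faster than $n^{-1/4}$, and a condition on shifts of the prior is often needed too. Castillo (2012b) showed, in a two-sample problem, that an innocent-looking prior on a shared curve can bias the posterior of the contrast.

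We show that these requirements can be dropped if the prior is placed independently on the change and on the weighted average of the two regimes. Our setting is Gaussian, with a fixed autoregressive order, well-conditioned spectra and periods of comparable lengths. Suppose that the full posterior contracts at rate $\eps_n=o(1/\log n)$, and that the prior on the change $\theta$ meets standard conditions for a rate $\delta_n$. Theorem~\ref{thm:main} states that the marginal posterior of $\theta$ merges with the posterior computed at the true shared parameters whenever
\[
n\,\eps_n\,\delta_n\,(\delta_n+\Frob{\theta_0})\to0 .
\]
The familiar term $n\eps_n^2\delta_n$, which produces the $n^{-1/4}$ barrier, is absent. Nothing else is asked of the prior on the shared parameters. For boundedly many changes near the detection threshold, the result therefore covers, up to logarithms, all dimensions in which the rate of Ghosh et al.\ (2025) tends to zero. The term involving $\theta_0$ is necessary in general, but it disappears for changes in the transmission from one block of variables to another.

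The argument is not specific to time series. Exchanging one observation between the periods leaves the evidence about the shared parameters almost unchanged. It perturbs the posterior by an amount governed by the change, however uncertain the shared parameters are. Overfitting of the shared parameters is thus nearly the same in both periods and cancels from the contrast. Theorem~\ref{thm:general} turns this into an inequality for general two-sample experiments. As a by-product, in a smooth two-sample location model of any fixed dimension, Schwartz's Kullback--Leibler condition alone gives oracle inference for the shift.

Several ingredients have a history. The orthogonality of a contrast to a common nuisance parameter underlies adaptive estimation (Stein, 1956; Bickel, 1982), and adaptive rank tests exploit the freedom to choose a score from the pooled sample (Hogg, 1974). Chae et al.\ (2019) proved Bayesian adaptivity under symmetric errors by empirical process methods. Our leave-two-out calculation is related to algorithmic stability (Bousquet and Elisseeff, 2002) and to the cavity method (Talagrand, 2011). Gao and Zhou (2016) gave Bernstein--von Mises theorems for one covariance matrix with independent data. Frequentist inference for network differences was developed by Xia et al.\ (2015), Kim et al.\ (2021) and, for time series, Hellstern et al.\ (2026). Those methods correct a regularized estimator, whereas the posterior here is used without correction.

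Section~\ref{sec:model} sets out the model and the priors. Section~\ref{sec:conv} states the results, and Section~\ref{sec:diss} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:model}

We write $\Frob{\cdot}$ and $\op{\cdot}$ for the Frobenius and operator norms, and $\mu[\phi]=\int\phi\,d\mu$. A subscript $0$ marks a true value, which may depend on the sample size, and $\E$ is expectation under the truth. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on the sample size or the dimension. A process with autocovariances $\Gamma(h)$ has spectral density $\sum_h\Gamma(h)e^{-ih\omega}$.

We observe two independent, centered, stationary Gaussian series $Y_{k,t}\in\mathbb R^p$, $t=1,\dots,n_k$, $k=1,2$. Denote all the data by $Y$, and put $n=n_1+n_2$. The spOUTAR model is
\[
U\T D\,W_kY_{k,t}=Z_{k,t},\qquad W_k=I-L_k .
\]
Here $L_k$ is strictly lower triangular, $D$ is positive diagonal and $U$ is orthogonal. The coordinates of $Z_{k,t}$ are independent AR($q$) processes with unit variance, and their spectral densities $\varphi_1,\dots,\varphi_p$ are the same in both periods. The inverse spectral density and the stationary precision matrix in period $k$ are
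\begin{equation}\label{eq:model}
g_k(\omega)=W_k\T H(\omega)W_k,\qquad \Omega_k=W_k\T D^2W_k,
\end{equation}
where $H=DU\,\mathrm{diag}(1/\varphi_1,\dots,1/\varphi_p)\,U\T D$.

We work with \eqref{eq:model} for any positive definite $H(\omega)=\sum_{|h|\le q}H_he^{-ih\omega}$, with real $H_{-h}=H_h\T$, such that $D^{-2}=(2\pi)^{-1}\int H^{-1}$ is diagonal. This allows general vector autoregressions, and it avoids any need to identify $U$. The likelihood is the exact Gaussian one.

\subsection{Prior specification}

Put $w_1=-n_2/n$ and $w_2=n_1/n$, so that $n_1w_1+n_2w_2=0$. Let $L=(n_1L_1+n_2L_2)/n$ and $W=I-L$. We describe the change by a strictly lower triangular matrix $\theta$ through
\begin{equation}\label{eq:center}
W_k=W-w_kB\theta .
\end{equation}
In the \emph{additive} form $B=I$, and $\theta=L_2-L_1$. In the \emph{multiplicative} form $B=W$. The shared parameter is $\eta=(L,H)$, and $\vt=(\theta,\eta)$. We use the distances
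\[
d(\eta,\eta')=\Frob{L-L'}+\sup_\omega\Frob{H(\omega)-H'(\omega)},\qquad
d(\vt,\vt')=\Frob{\theta-\theta'}+d(\eta,\eta').
\]

The prior is a product $\pi\otimes\Pi_\eta$ of a prior on $\theta$ and a prior on $\eta$. The posterior is $\Pi(\cdot\mid Y)$. The \emph{oracle posterior} $\Pi^\circ(\cdot\mid Y)$ is the posterior of $\theta$ under $\pi$ when $\eta=\eta_0$ is known. Since $\det W_k=1$, the oracle log-likelihood is quadratic in $\theta$, as in a linear regression with known error covariance.

We say that a prior $P$ on a metric space \emph{has rate} $r$, where $nr^2\ge1$, if it satisfies two conditions. It gives mass at least $e^{-nr^2}$ to the ball of radius $r$ about the truth. Its support has a countable partition into sets $A_j$ of diameter at most $1/(np)$ with $\sum_jP(A_j)^{1/2}\le e^{nr^2}$. These are conditions of the type used by Walker et al.\ (2007). The second holds whenever there are at most $e^{2nr^2}$ sets.

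\section{Posterior convergence}\label{sec:conv}

We assume the following, with $q$ and $M\ge1$ fixed as $n\to\infty$.
\begin{description}
\item[(A1)] Conditioning: at the truth and on the support of the prior, $\op{W}\le M$, $\op{W^{-1}}\le M$, $\op{\theta}\le1/(2M)$, and the eigenvalues of $H(\omega)$ lie in $[1/M,M]$.
\item[(A2)] Sample sizes and dimension: $1/M\le n_1/n_2\le M$ and $p\le n^M$.
\item[(A3)] Prior on the change: $\pi$ has rate $\delta_n$ in the Frobenius norm.
\item[(A4)] Consistency: $\E\,\Pi\{d(\vt,\vt_0)>\eps_n\mid Y\}\to0$ for some $\eps_n\ge\delta_n$.
\end{description}
The prior $\Pi_\eta$ may be discrete, may depend on $n$, and need not have $\eta_0$ in its support.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}, $\eps_n\log n\to0$ and $n\eps_n\delta_n^2\to0$. Assume also one of the following:
\begin{enumerate}
\item[\rm(a)] $n\eps_n\delta_n\Frob{\theta_0}\to0$;
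\item[\rm(b)] the form is multiplicative and, for some $p_0$, the matrix $\theta_0$ and all matrices in the support of $\pi$ vanish outside the block $\{(a,b):b\le p_0<a\}$.
\end{enumerate}
Then
\[
\E\,\TV{\Pi(\theta\in\cdot\mid Y)-\Pi^\circ(\cdot\mid Y)}\to0 .
\]
\end{theorem}

The conclusion is in total variation and needs no minimum signal strength. Under a spike-and-slab prior $\pi$ satisfying the conditions, the whole posterior distribution of the set of changed coefficients therefore agrees asymptotically with that of the oracle. Under a smooth prior we obtain calibrated intervals.

\begin{corollary}\label{cor:bvm}
Let $\theta$ range over a subspace of fixed dimension $\kappa$, identified isometrically with $\mathbb R^\kappa$, and let $\theta_0\to\theta_*$. Let $\pi$ have a fixed, bounded, compactly supported density that is continuous and positive at $\theta_*$. Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, with $\delta_n\asymp\sqrt{(\log n)/n}$, $\eps_n\log n\to0$ and
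\begin{equation}\label{eq:small}
\eps_n\Frob{\theta_0}\sqrt{n\log n}\to0 .
\end{equation}
Let $\xi_n$ and $J_n$ be the score and the Fisher information at $\theta_0$ when $\eta_0$ is known. Then $J_n^{-1/2}\xi_n\Rightarrow\mathrm N(0,I_\kappa)$ and
\begin{equation}\label{eq:bvm}
\E\,\TV{\Pi(\theta\in\cdot\mid Y)-\mathrm N(\theta_0+J_n^{-1}\xi_n,\,J_n^{-1})}\to0 .
\end{equation}
Equal-tailed credible intervals have asymptotically nominal coverage for any entry of $\Omega_2-\Omega_1$ whose gradient in $\theta$ at $\vt_0$ is bounded away from zero. In case {\rm(b)} of Theorem~\ref{thm:main}, \eqref{eq:bvm} holds without \eqref{eq:small}.
\end{corollary}

Condition (A4) can be checked directly in the spOUTAR model. Write $U=(I-A)(I+A)^{-1}$ with $A$ skew-symmetric, and let $\rho$ collect the latent partial autocorrelations.

\begin{corollary}\label{cor:out}
Assume {\rm(A1)} and {\rm(A2)}. At the truth and on the support of the prior, let $L$ and $A$ have at most $s$ nonzero subdiagonal entries, and let $\theta$ have at most $\kappa\ge1$. Let the entries of $A$, of the diagonal of $D$, and of $\rho$ lie in fixed compact subsets of $\mathbb R$, $(0,\infty)$ and $(-1,1)$, respectively. Suppose that the Euclidean balls of radius $n^{-1/2}$ about $(L_0,D_0,A_0,\rho_0)$ and about $\theta_0$ have prior masses at least $n^{-C(p+s)}$ and $n^{-C\kappa}$. Put $v=p+s+\kappa$. Then the conclusion of Theorem~\ref{thm:main} holds if
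\[
\kappa^2v\log^3n=o(n)\qquad\text{and}\qquad \kappa v\,\Frob{\theta_0}^2\log^2n\to0 .
\]
In case {\rm(b)} the second condition is not needed.
\end{corollary}

No separation of the latent spectra is assumed. If the entries of $\theta_0$ are at most of order $\sqrt{(\log n)/n}$, the second condition follows from the first.

A uniform likelihood expansion over the contraction ball would not give this result. For white noise and a change of size $n^{-1/2}$ in entry $(p,1)$, the interaction between $\theta$ and $\eta$ in the log-likelihood is the inner product of the last row of $L-L_0$ with a random vector of length of order $\sqrt p$. Its supremum over a ball of radius $\sqrt{p/n}$ diverges once $p\gg\sqrt n$.

\subsection{Necessity of the restrictions}

The next result shows that the bound on the size of the change, the centering in \eqref{eq:center}, and consistency are each needed.

\begin{proposition}\label{prop:sharp}
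Let $p=3$ and $n_1=n_2$, use the additive form, and let $\pi$ be uniform on a small ball about zero. Let $\sqrt{(\log n)/n}\ll\eps_n\to0$.
\begin{enumerate}
\item[\rm(i)] Let $\tau_n\to0$ with $\sqrt n\,\eps_n\tau_n\to\infty$. There are a truth with $\Frob{\theta_0}=\tau_n$ and a prior $\Pi_\eta$ satisfying {\rm(A1)--(A4)} for which an edge absent from both graphs is flagged with probability tending to one.
\item[\rm(ii)] If $(w_1,w_2)$ in \eqref{eq:center} is replaced by $(0,1)$, the same can happen with $\theta_0=0$.
\item[\rm(iii)] If $\eps_n$ is replaced by any positive constant, limiting coverage can be below the nominal level with $\theta_0=0$.
\end{enumerate}
\end{proposition}

\subsection{A general theorem for two samples}

Let $X_i$, $i\in I_1\cup I_2$, be independent, where $I_1$ and $I_2$ are disjoint, $|I_k|=N_k$ and $N=N_1+N_2$. Under $\vt=(\theta,\eta)\in\Theta\times\mathcal H$, let $X_i$ have density $e^{a_i(\vt)}$ with respect to a probability measure $Q$. The set $\Theta$ is a bounded subset of a normed space, and the truth $\vt_0$ lies in $\Theta\times\mathcal H$. Write $u=\|\theta-\theta_0\|$, and let $\|\cdot\|_4$ be the norm of $L^4(Q)$. The interaction between the two parameters is
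\[
r_i(\vt)=a_i(\theta,\eta)-a_i(\theta_0,\eta)-a_i(\theta,\eta_0)+a_i(\theta_0,\eta_0).
\]
Fix $w_1,w_2\in[-1,1]$, and put $w(i)=w_k$ for $i\in I_k$. Fix also a distribution on $I_1\times I_2$ with uniform marginals, and call the pairs in its support \emph{linked}.

\begin{theorem}[General oracle approximation]\label{thm:general}
Suppose that there are functions $s_i(\vt)$ of the observation, and numbers $K,\beta,\eps,\delta>0$ and $\tau\ge0$, such that for all $\vt$ and $i$:
\begin{enumerate}
\item[\rm(i)] $Q[e^{\pm30a_i}]\le K$;
\item[\rm(ii)] $\|s_i\|_4\le K\eps u$ and $\|r_i-w(i)s_i\|_4\le K\eps u(u+\tau)$;
\item[\rm(iii)] $\|a_i-a_j\|_4\le K(u+\tau)$ and $\|s_i-s_j\|_4\le K\eps u\tau$ for linked pairs $(i,j)$;
\item[\rm(iv)] $|N_1w_1+N_2w_2|\le KN\tau$;
\item[\rm(v)] $\E\log\int e^{\beta Nu^2}\,d\Pi^\circ(\theta\mid X)\le N\delta^2$, for the oracle posterior under a prior $\pi$ on $\Theta$.
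\end{enumerate}
There are $c,C>0$, depending only on $K$ and $\beta$, with the following property. If $\eps\le c$, then for every probability measure $\Pi_\eta$ on $\mathcal H$ the posterior under $\pi\otimes\Pi_\eta$ satisfies
\[
\E\,\KL\{\Pi(\theta\in\cdot\mid X)\,\|\,\Pi^\circ(\cdot\mid X)\}\le CN\eps(\delta^2+\delta\tau+\eps\tau^2).
\]
\end{theorem}

In applications, $\mathcal H$ is a neighborhood of $\eta_0$ of radius $\eps$, and $s_i$ is the difference between the scores at $\eta$ and at $\eta_0$ in the direction $\theta-\theta_0$. Conditions (i)--(iii) are moment bounds at one parameter value at a time, so the complexity of $\mathcal H$ plays no role. With independent data, consistency at any rate can then suffice.

\begin{corollary}\label{cor:shift}
Fix $p$, and let $n_1\asymp n_2$. For $k=1,2$, observe $n_k$ independent draws from the density $f(\cdot-w_k\theta)$ on $\mathbb R^p$, with $w_k$ as in Section~\ref{sec:model}. Let $\mathcal F$ be the class of densities $f$ for which $|\log(f/f_0)|$ and the derivatives of $\log f$ of orders one to three are bounded by $M$. Let $\pi$ have a continuous, compactly supported density that is positive at $\theta_0$. Take any fixed prior on $\mathcal F$, independent of $\theta$, that has $f_0\in\mathcal F$ in its Kullback--Leibler support. Then the marginal posterior of $\theta$ and the posterior with $f_0$ known merge in expected total variation.
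\end{corollary}

\section{Discussion}\label{sec:diss}

When the prior is centered between the two regimes, errors in the shared parameters cancel from the posterior of the change, including the errors caused by fitting those parameters to the same data. Sparsity should accordingly be imposed on $L$ and on $L_2-L_1$. The prior of Ghosh et al.\ (2025) thresholds $L_1$ and $L_2$ separately. It is not a product in these coordinates, and our results do not cover it.

Theorem~\ref{thm:main} needs Gaussian data and consistency in the Frobenius norm, so it does not justify analyses with more variables than observations. For large changes, Proposition~\ref{prop:sharp}(i) shows that an error in a shared coefficient can turn a real change in one edge into an apparent change in another. Calibration in that regime requires more than consistency.

\appendix
\section{Appendix}

\subsection{Proof of the general theorem}

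\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mu$ be the joint posterior. Let $\mu'$ be the product of $\Pi^\circ(\cdot\mid X)$ and the posterior of $\eta$ when $\theta=\theta_0$ is known. Both have the form
\[
\gamma(d\vt)\propto\exp\Big\{\sum_ic_i(X_i;\vt)\Big\}\,\pi(d\theta)\,\Pi_\eta(d\eta),
\]
with $c_i=a_i$ for $\mu$ and $c_i=a_i-r_i$ for $\mu'$. In both cases $c_i(\vt_0)=a_i(\vt_0)$. Moreover $Q[e^{\pm10c_i}]\le K$ by H\"older's inequality, and $\|c_i-c_j\|_4\le3K(u+\tau)$ for linked pairs. Put $R=\sum_ir_i(X_i;\vt)$. Since $d\mu/d\mu'\propto e^R$, Jensen's inequality gives
\begin{equation}\label{eq:sym}
\KL(\mu\,\|\,\mu')=\mu[R]-\log\mu'[e^R]\le\mu[R]-\mu'[R].
\end{equation}
We claim that, for $\gamma=\mu$ and for $\gamma=\mu'$,
\begin{equation}\label{eq:claim}
|\E\,\gamma[R]|\lesssim N\eps\,\E\,\gamma[u(u+\tau)].
\end{equation}

\emph{Step 1: leaving out a pair.} Fix a linked pair $(i,j)$. Define $\nu$ like $\gamma$, but without the terms $i$ and $j$. It is independent of $(X_i,X_j)$, and we condition on it. For $t\in[0,1]$ put
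\[
A_t(x,y;\vt)=(1-t)\{c_i(x;\vt)+c_j(y;\vt)\}+t\{c_j(x;\vt)+c_i(y;\vt)\},\qquad Z_t=\nu[e^{A_t}].
\]
For a function $\phi(x,y;\vt,\vt')$, define
\[
\mathcal M_t(\phi)=\iint (Q\otimes Q)\big[\phi\;e^{A_t(\vt_0)}e^{A_t(\vt)}e^{A_t(\vt')}Z_t^{-2}\big]\,\nu(d\vt)\,\nu(d\vt').
\]
By convexity, $(Q\otimes Q)[e^{\pm10A_t}]\le K^2$ and $Z_t^{-10}\le\nu[e^{-10A_t}]$. The weight multiplying $\phi$ is thus a product of five factors bounded in $L^{10}(Q\otimes Q)$, and so
\begin{equation}\label{eq:upper}
|\mathcal M_t(\phi)|\lesssim\iint\|\phi\|_{L^2(Q\otimes Q)}\,d\nu\,d\nu .
\end{equation}
The same bounds give $\E(Z_0e^{-A_0(\vt)}\mid\nu)\le C$, where $Z_0$ and $A_0$ are evaluated at $(X_i,X_j)$. Hence $\E(e^{A_0(\vt)}/Z_0\mid\nu)\ge1/C$ by Jensen's inequality. For every nonnegative function $\psi$ of $\vt$ alone, it follows that
\begin{equation}\label{eq:lower}
\E\,\nu[\psi]\lesssim\E\,\gamma[\psi].
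\end{equation}
Put $b_i=\E\,\gamma[s_i(X_i)]$. Condition (ii), \eqref{eq:upper} at $t=0$, and \eqref{eq:lower} yield
\begin{equation}\label{eq:single}
|b_i|\lesssim\eps\,\E\,\gamma[u],\qquad
|\E\,\gamma[r_i(X_i)]-w(i)b_i|\lesssim\eps\,\E\,\gamma[u(u+\tau)].
\end{equation}
The same holds for $j$. Every index belongs to a linked pair, so \eqref{eq:single} holds for all indices.

\emph{Step 2: exchanging the pair.} Let $s_t=(1-t)s_i(x;\vt)+ts_j(x;\vt)$ and $F(t)=\mathcal M_t(s_t)$. At $t=0$ the variable $x$ plays the role of $X_i$, and at $t=1$ it plays the role of $X_j$. Therefore $\E F(0)=b_i$ and $\E F(1)=b_j$. With dots denoting derivatives in $t$,
\[
F'(t)=\mathcal M_t\big(\dot s(\vt)+s_t(\vt)\{\dot A(\vt_0)+\dot A(\vt)-\dot A(\vt')\}\big).
\]
We have $\|\dot s\|_4\le K\eps u\tau$ and $\|s_t\|_4\le K\eps u$, while $\dot A(\vt)$ has $L^4$ norm at most $6K(u+\tau)$. By \eqref{eq:upper}, the Cauchy--Schwarz inequality and $\nu[u]^2\le\nu[u^2]$, we get $|F'(t)|\lesssim\eps\,\nu[u(u+\tau)]$. With \eqref{eq:lower}, this gives
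\begin{equation}\label{eq:swap}
|b_i-b_j|\lesssim\eps\,\E\,\gamma[u(u+\tau)].
\end{equation}
Let $\bar b_k$ be the mean of the $b_i$ over $I_k$. Averaging over linked pairs shows that $|\bar b_1-\bar b_2|$ obeys the bound in \eqref{eq:swap}. Now
\[
\sum_iw(i)b_i=(N_1w_1+N_2w_2)\bar b_1+N_2w_2(\bar b_2-\bar b_1),
\]
so (iv) and \eqref{eq:single} prove \eqref{eq:claim}.

\emph{Step 3: closing the bound.} Put $\mathcal K=\E\,\KL(\mu\|\mu')$, $V=\E\,\mu[u^2]$ and $V'=\E\,\mu'[u^2]$. By \eqref{eq:sym} and \eqref{eq:claim},
\[
\mathcal K\lesssim N\eps\{V+V'+\tau(\sqrt V+\sqrt{V'})\},
\]
which is finite because $u$ is bounded. Condition (v) and Jensen's inequality give $\beta V'\le\delta^2$. The variational inequality $\mu[\psi]\le\KL(\mu\|\mu')+\log\mu'[e^\psi]$, with $\psi=\beta Nu^2$, gives $\beta NV\le\mathcal K+N\delta^2$. Thus
\[
\mathcal K\le C\{\eps\mathcal K+N\eps\delta(\delta+\tau)+\eps\tau\sqrt{N\mathcal K}\}.
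\]
For $C\eps\le1/2$, solving this inequality gives $\mathcal K\lesssim N\eps(\delta^2+\delta\tau+\eps\tau^2)$. The divergence between the $\theta$-marginals is at most that between $\mu$ and $\mu'$.
\end{proof}

\subsection{Two lemmas on the time series model}

To obtain independent observations we close each series into a circle, a device used for the comparison of experiments by Golubev et al.\ (2010). Assume (A1) and (A2), and let $f_k=g_k^{-1}$. For a large constant $\bar g$ we have $f_k=\bar g^{-1}\sum_{l\ge0}(I-g_k/\bar g)^l$. The $l$th term is geometrically small and is a trigonometric polynomial of degree at most $lq$. Hence $\op{\Gamma_k(h)}\lesssim e^{-c|h|}$.

Let $m=\lceil C_0\log n\rceil$ with $C_0$ large, and choose integers $N_k$ with $2N_k\in\{n_k+m,n_k+m+1\}$. Put $\omega_{kj}=(2j-1)\pi/(2N_k)$. The \emph{closed model} consists of two independent centered Gaussian series $(\tilde Y_{k,t})_{t\le2N_k}$ with covariance at lag $h$ equal to
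\begin{equation}\label{eq:closed}
\frac1{2N_k}\sum_{j=1}^{2N_k}f_k(\omega_{kj})e^{ih\omega_{kj}}=\sum_{l\in\mathbb Z}(-1)^l\,\Gamma_k(h+2lN_k).
\end{equation}
The normalized Fourier coefficients at $\omega_{kj}$, $j\le N_k$, determine the data. They are independent circular complex Gaussian vectors with precision matrices $g_k(\omega_{kj})$. The precision matrix in the time domain is given by the left side of \eqref{eq:closed} with $g_k$ in place of $f_k$. It therefore vanishes at cyclic distances greater than $q$. In both the original and the closed model, the covariance matrix of all the data has eigenvalues in $[1/C,C]$.

\begin{lemma}\label{lem:rate}
There is a constant $\beta>0$ such that the following holds in either model. Let a prior $P$ on $\vt$ have rate $r$ for the distance $d$. Let $P_Y$ be the posterior under $P$, or under $P$ conditioned on a set containing the ball of radius $r$ about $\vt_0$. Then
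\[
\E\log P_Y\big[e^{\beta n\,d(\vt,\vt_0)^2}\big]\lesssim nr^2,\qquad\text{and hence}\qquad \E\,P_Y[d(\vt,\vt_0)^2]\lesssim r^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathsf P_\vt$ be the precision matrix of all the data. We first show that
\begin{equation}\label{eq:metric}
\op{\mathsf P_\vt-\mathsf P_{\vt'}}\lesssim d(\vt,\vt'),\qquad
\Frob{\mathsf P_\vt-\mathsf P_{\vt'}}^2\asymp n\,d(\vt,\vt')^2 .
\end{equation}
The upper bounds hold for the covariance matrices, by $\sup_\omega\Frob{f_k-f_k'}\lesssim d(\vt,\vt')$ and Parseval's identity. They pass to the inverses.

For the lower bound, all but $O(q)$ block rows of $\mathsf P_\vt$ list the Fourier coefficients of $g_1$ or $g_2$. So it suffices to show that $(g_1,g_2)\mapsto\vt$ is Lipschitz. The supremum and $L^2$ norms are equivalent on trigonometric polynomials of degree $q$, and the maps $g_k\mapsto f_k\mapsto\Omega_k$ are Lipschitz in the Frobenius norm. So is $\Omega_k\mapsto S=DW_k$. Indeed, along a segment of well-conditioned matrices $\Omega=S\T S$, the matrix $\dot SS^{-1}$ is triangular, and its sum with its transpose is $S^{-\mathrm T}\dot\Omega S^{-1}$. Finally, $D$ is the diagonal of $S$, and $W_k$, $H$, $W$ and $\theta$ are recovered from \eqref{eq:model} and \eqref{eq:center}.

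Let $\Lambda_\vt$ be the likelihood ratio against the truth, and write $d=d(\vt,\vt_0)$. Diagonalizing the two Gaussian laws simultaneously and using \eqref{eq:metric} gives
\begin{equation}\label{eq:aff}
\E\Lambda_\vt^{1/2}\le e^{-cnd^2},\qquad -\E\log\Lambda_\vt\asymp nd^2 .
\end{equation}
On each set $A_j$ of the partition, $\log\Lambda_\vt$ varies by at most $C(np+\|Y\|^2)/(np)$, which has bounded mean. Choose $\vt_j\in A_j$, at distance $d_j$ from $\vt_0$, and take $\beta\le c$. By subadditivity of the square root and Jensen's inequality,
\[
\E\log P[e^{\beta nd^2}\Lambda_\vt]\le C+2\log\sum_jP(A_j)^{1/2}e^{\beta nd_j^2}\,\E\Lambda_{\vt_j}^{1/2}\le C+2nr^2 .
\]
Jensen's inequality and \eqref{eq:aff} also give $\E\log P[\Lambda_\vt1\{d\le r\}]\ge-Cnr^2$. Subtract the two bounds.
\end{proof}

The next lemma shows that closing the circle hardly changes the posterior. Care is needed, because a posterior draw depends on the observations at the ends of the series.

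\begin{lemma}\label{lem:close}
The data $Y$ and $\tilde Y$ can be coupled under the truth so that the following holds. If $\eps\log n\to0$, then for any priors supported on $\{d(\vt,\vt_0)\le2\eps\}$, the expected total variation distance between the posteriors in the original and the closed model tends to zero.
\end{lemma}

\begin{proof}
Consider first the observations $\tilde Y_{k,t}$, $t\le n_k$. By \eqref{eq:closed}, their covariance matrix differs from that of $Y$ by at most $Cne^{-cm}\le(np)^{-2}$ in operator norm. The two log-likelihoods thus differ by at most $C(np)^{-2}(np+\|Y\|^2)$, uniformly in $\vt$, and this has mean tending to zero. The true laws and the posteriors both merge, and we take a maximal coupling. It remains to compare, within the closed model, the posteriors before and after the extra observations are revealed.

Reveal the closed data in $J\le n$ steps. In each series, begin with a central interval of at most $2m$ times. Add $m$ times at each end per step until $\{1,\dots,n_k\}$ is reached. Start the shorter series later, so that both arrive at step $J-1$. Step $J$ reveals the rest. Let $\mathcal F_j$ and $\Pi_j$ be the information and the posterior after step $j$. Let $y_j$ collect the $q$ outermost revealed observations at each end of each series.

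By the Markov property, the block revealed at step $j$ has conditional law $\mathrm N(T_{j,\vt}\,y_{j-1},S_{j,\vt})$ given $\mathcal F_{j-1}$. These matrices are computed from the covariance matrix of $O(m)$ time points, so Parseval's identity gives
\[
\Frob{T_{j,\vt}-T_{j,\vt_0}}+\Frob{S_{j,\vt}-S_{j,\vt_0}}\lesssim\sqrt m\,\eps .
\]
Let $\Lambda_j(\vt)$ be the conditional likelihood ratio of the block. Define the $\mathcal F_{j-1}$-measurable set
\[
G_j=\{\vt:\|(T_{j,\vt}-T_{j,\vt_0})y_{j-1}\|\le C_1m\eps\}.
\]
For $\vt\in G_j$ and large $n$, the formula for the chi-square divergence between Gaussian laws gives
\begin{equation}\label{eq:chi}
\E\{\Lambda_j(\vt)^{-1}\mid\mathcal F_{j-1}\}\le1+Cm^2\eps^2\le2 .
\end{equation}

Let $j<J$, and suppose that the data in $\mathcal F_{j-1}$ have Euclidean norm at most $np$. The times in $y_j$ are at cyclic distance at least $m-q$ from those revealed earlier in the same series. Under $\vt$ and given $\mathcal F_{j-1}$, the vector $y_j$ is therefore Gaussian with bounded covariance and with mean of norm at most $Cn^2pe^{-cm}\le1$. For large $C_1$, Gaussian concentration yields
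\begin{equation}\label{eq:forget}
\Pr{}_\vt(\vt\notin G_{j+1}\mid\mathcal F_{j-1})\le n^{-7}\qquad\text{for every }\vt\text{ in the support of the prior}.
\end{equation}

Suppose in addition that $\Pi_{j-1}(G_j^c)\le1/n$, and put $Z_j=\Pi_{j-1}[\Lambda_j]$. Restricting this integral to $G_j$ and using Jensen's inequality and \eqref{eq:chi} gives $\E(Z_j^{-1}\mid\mathcal F_{j-1})\le4$. By \eqref{eq:forget} and Fubini's theorem, $\E\{Z_j\Pi_j(G_{j+1}^c)\mid\mathcal F_{j-1}\}\le n^{-7}$. Outside an event of conditional probability at most $5n^{-3}$, we thus have $Z_j\ge n^{-3}$ and $Z_j\Pi_j(G_{j+1}^c)\le n^{-4}$. Hence $\Pi_j(G_{j+1}^c)\le1/n$.

The set $G_1^c$ is empty, and $\Pr(\|\tilde Y\|>np)\to0$. By induction, $\Pi_{J-1}(G_J^c)\le1/n$ with probability tending to one. On that event,
\[
\E(\TV{\Pi_J-\Pi_{J-1}}\mid\mathcal F_{J-1})\le\E(\Pi_{J-1}[|\Lambda_J-1|]\mid\mathcal F_{J-1})\le Cm\eps+2/n,
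\]
where the last step uses \eqref{eq:chi} and the Cauchy--Schwarz inequality. The right side tends to zero.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying $\eps_n$ by a slowly diverging factor preserves the hypotheses. So we may assume that $\delta_n=o(\eps)$, where $\eps=\eps_n$. Condition $\pi$ on $\{\Frob{\theta-\theta_0}\le\eps\}$ and $\Pi_\eta$ on $\{d(\eta,\eta_0)\le\eps\}$. The prior remains a product. The posterior changes by $o(1)$ in expected total variation, by (A4). So does the oracle posterior, by Lemma~\ref{lem:rate} with a point mass at $\eta_0$. By Lemma~\ref{lem:close}, we may then compute both posteriors in the closed model. There we verify the conditions of Theorem~\ref{thm:general}. Condition (v), with $\delta\asymp\delta_n$, is Lemma~\ref{lem:rate}.

In case (b), the product of any two admissible changes is zero, so
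\[
W_k=W\{I-w_k(\theta-\theta_0)\}(I-w_k\theta_0).
\]
Multiplying the data of period $k$ by $I-w_k\theta_0$, and taking $\theta-\theta_0$ as the parameter, reduces this case to $\theta_0=0$. In case (a), $\Frob{\theta_0}\to0$ because $n\eps\delta_n\ge1$. We may therefore assume both (a) and $\Frob{\theta_0}\to0$.

Let $I_k$ index the frequencies $\omega_{kj}$, $j\le N_k$, and write $\omega_i$ for the frequency of index $i$. Put $g_*=W_0\T H_0W_0$, and let $X_i$ be the Fourier coefficient multiplied by $g_*(\omega_i)^{1/2}$. Let $Q$ be the standard circular Gaussian law on $\mathbb C^p$. The log density with respect to $Q$ of the law with precision $G$ is
\[
\Phi(G)=\log\det G-x^*(G-I)x .
\]
On the set $\Frob{G-I}\le1/60$ we have
\[
Q[e^{\pm30\Phi(G)}]=\frac{(\det G)^{\pm30}}{\det\{I\pm30(G-I)\}}\le e^{C\Frob{G-I}^2}.
\]
On the same set, the derivative of $\Phi$ in a direction $E$ is $\mathrm{tr}\{(G^{-1}-I)E\}-(x^*Ex-\mathrm{tr}\,E)$, and its $L^4(Q)$ norm is at most $C\Frob E$. The second and third derivatives are those of $\log\det$. Thus $\Phi$, as a map from the Frobenius norm to $L^4(Q)$, has three derivatives bounded independently of $p$.

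Fix $\vt$. For $\lambda\in[0,1]$, let $(W_\lambda,B_\lambda,H_\lambda)$ interpolate linearly between the values at $\eta_0$ and at $\eta$. For matrices $t$ with $\Frob t\le\Frob{\theta_0}+\eps$, put
\[
G(\omega,t,\lambda)=g_*^{-1/2}(W_\lambda-B_\lambda t)\T H_\lambda(W_\lambda-B_\lambda t)\,g_*^{-1/2},\qquad\Psi=\Phi\circ G .
\]
Then $a_i(\vt)=\Psi(\omega_i,w(i)\theta,1)$. Since $G(\omega,0,0)=I$, we have $\Frob{G-I}\to0$ uniformly, and (i) follows.

Each factor of $G$ is bounded in operator norm. Differentiation in $t$ along a matrix $z$ introduces a factor of Frobenius norm $O(\Frob z)$. Differentiation in $\lambda$ introduces one of Frobenius norm $O(\eps)$. A further derivative in $\omega$ changes these bounds only by a constant, because $H_0$ and $H-H_0$ have degree at most $q$ and $g_*$ is well conditioned. Also $\Frob{\partial_\omega G}\lesssim1$, because $\partial_\omega G(\omega,0,0)=0$. The chain rule now gives
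\begin{gather*}
\|\partial_\omega\Psi\|_4\lesssim1,\qquad\|\partial_t\Psi[z]\|_4\lesssim\Frob z,\qquad
\|\partial_\lambda\partial_t^2\Psi[z,z']\|_4\lesssim\eps\Frob z\Frob{z'},\\
\|\partial_\lambda\partial_t\Psi[z]\|_4+\|\partial_\omega\partial_\lambda\partial_t\Psi[z]\|_4\lesssim\eps\Frob z .
\end{gather*}

Take $z=\theta-\theta_0$ and $\tau=\Frob{\theta_0}+m/n$, and set
\[
s_i=\int_0^1\partial_\lambda\partial_t\Psi(\omega_i,0,\lambda)[z]\,d\lambda .
\]
Condition (ii) follows from the derivative bounds and the identity
\[
r_i=w(i)\int_0^1\!\!\int_0^1\partial_\lambda\partial_t\Psi\big(\omega_i,w(i)(\theta_0+\sigma z),\lambda\big)[z]\,d\sigma\,d\lambda .
\]
To link the samples, draw a uniform point of $(0,\pi)$ and take the nearest frequency in each grid. The marginals are uniform, and linked frequencies differ by $O(1/n)$. Hence $\|a_i-a_j\|_4\lesssim\Frob\theta+1/n$ and $\|s_i-s_j\|_4\lesssim\eps u/n$, which gives (iii). Finally, $N_1w_1+N_2w_2=O(m)$, which gives (iv).

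For large $n$ we have $m/n\le\delta_n$, so $n\eps\delta_n\tau\to0$. Also $n\eps^2\tau^2\le(n\eps\delta_n\tau)^2$, because $n\delta_n^2\ge1$. The bound of Theorem~\ref{thm:general} therefore tends to zero, and Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Corollary~\ref{cor:bvm}]
The prior $\pi$ has rate $C\sqrt{(\log n)/n}$, so Theorem~\ref{thm:main} applies. With $h=\theta-\theta_0$, the oracle log-likelihood ratio is exactly $\xi_n\T h-h\T\hat Jh/2$. Here $\E\xi_n=0$ and $\mathrm{Var}\,\xi_n=\E\hat J=J_n$. By \eqref{eq:aff}, the eigenvalues of $J_n$ are of order $n$.

The entries of $\hat J$ and the unit linear combinations of $\xi_n$ are Gaussian quadratic forms. Their matrices have operator norm $O(1)$ and Frobenius norm $O(\sqrt n)$. Thus $\hat J=J_n+O_P(\sqrt n)$, and Lyapunov's theorem, applied after diagonalization, gives $J_n^{-1/2}\xi_n\Rightarrow\mathrm N(0,I_\kappa)$. The oracle posterior is $\mathrm N(\theta_0+\hat J^{-1}\xi_n,\hat J^{-1})$ reweighted by a bounded density that is continuous and positive at $\theta_*$. This proves \eqref{eq:bvm}.

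Let $\Delta(\theta,\eta)=\Omega_2-\Omega_1$. By \eqref{eq:model} and \eqref{eq:center}, it is a quadratic polynomial in $\theta$ with no constant term, and its coefficients are Lipschitz in $\eta$. Hence
\[
\Frob{\Delta(\theta,\eta)-\Delta(\theta,\eta_0)}\lesssim d(\eta,\eta_0)\Frob\theta .
\]
By (A4), \eqref{eq:small} and \eqref{eq:bvm}, this is $o(n^{-1/2})$ in posterior probability. The coverage statement follows from \eqref{eq:bvm} by the delta method.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:out}]
On the stated domain, $(L,D,A,\rho)\mapsto\eta$ is Lipschitz from the Euclidean norm to $d$. Indeed, the Cayley map is $2$-Lipschitz in the Frobenius norm, and $1/\varphi_j$ is a smooth function of $q$ partial autocorrelations in a compact set. Counting supports and grid cells partitions the supports of $\pi$ and of the joint prior into $n^{O(\kappa)}$ and $n^{O(v)}$ sets of diameter at most $1/(np)$. These priors therefore have rates $\delta_n=C\sqrt{\kappa(\log n)/n}$ and $r_n=C\sqrt{v(\log n)/n}$.

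By Lemma~\ref{lem:rate}, (A4) holds whenever $\eps_n/r_n\to\infty$. The two conditions of the corollary say that $nr_n\delta_n^2\to0$ and $nr_n\delta_n\Frob{\theta_0}\to0$. The first also gives $r_n\log n\to0$. Let $\eps_n/r_n$ diverge slowly enough, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $L_0=0$ and $H_0=I$, and let $\Pi_\eta$ be a point mass. The posterior of $\theta$ is then a truncated normal law, centered at the least squares estimate, with covariance $O_P(1/n)$. The truncation is negligible in each case below. Denote an observation by $(y_1,y_2,y_3)$ and the weight of its period by $w$. By \eqref{eq:model}, entry $(b,3)$ of $\Omega_2-\Omega_1$ is $-D_{33}^2\theta_{3b}$ for $b=1,2$. The true $\Omega_1$ and $\Omega_2$ will vanish at both entries.

(i) Let the only nonzero entry of $\theta_0$ be $\tau_n$, at position $(2,1)$. Put the point mass at $H=I$ and at the $L$ whose only nonzero entry is $\eps_n$, at position $(3,2)$. The third row of $\theta$ is estimated by regressing $y_3-\eps_ny_2$ on $(wy_1,wy_2)$, where $w=\pm1/2$. Averaged over the two periods, the regressors are uncorrelated, and the first has variance $1/4$. Their covariances with the response are $-\eps_n\tau_n/4$ and $0$. So $\theta_{31}=-\eps_n\tau_n+O_P(n^{-1/2})$ under the posterior, and the other entries are within $O_P(n^{-1/2})$ of the truth. Condition (A4) holds, and the edge $(1,3)$ is flagged with probability tending to one.

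(ii) Use the same point mass with $\theta_0=0$. Only the second period enters the regression, and $\theta_{32}=-\eps_n+O_P(n^{-1/2})$. The edge $(2,3)$ is flagged. Replacing $\eps_n$ by $\eps_n/3$ in the prior ensures (A4).

(iii) Put the point mass at $L=0$ and $H=hI$, with $h>1$ close to one, and let $\theta_0=0$. The posterior variance is asymptotically $1/h$ times the sampling variance, so the intervals undercover.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Shifting sample $k$ by $-w_k\theta_0$ reduces the problem to $\theta_0=0$. Put $\psi=\log(f/f_0)$. Schwartz's (1965) theorem states that a posterior concentrates on every weak neighborhood of the true law if that law is in the Kullback--Leibler support of the prior. Its proof applies unchanged to two samples of comparable sizes. The support condition holds here because $\log f$ is uniformly Lipschitz. So the posterior concentrates where both densities $f(\cdot-w_k\theta)$ are weakly close to $f_0$.

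No probability density is invariant under a nonzero shift, so this forces $\theta\to0$ and $f\to f_0$ weakly. By the Arzel\`a--Ascoli theorem, $\psi$ and its first two derivatives then tend to zero locally uniformly. By dominated convergence, there is $\eps\to0$, with $\eps\sqrt n\to\infty$, such that the posterior concentrates on the product set
\[
\|\theta\|\le\eps,\qquad\sup_{\|t\|\le1}\|\nabla^l\psi(\cdot-t)\|_{L^4(f_0)}\le\eps\quad(l=1,2).
\]
The same argument applies to the oracle posterior, so we may condition both priors on this set. Let $Q$ have density $f_0$, link all pairs, and put $\tau=0$ and $s_i=-\theta\T\nabla\psi$. Conditions (i)--(iv) of Theorem~\ref{thm:general} follow from Taylor's formula and the bounds defining $\mathcal F$.

For (v), let $\xi$ be the oracle score at zero. The Fisher information of $f_0$ is positive definite. By Hoeffding's inequality and the bound on third derivatives, outside an event of probability $Ce^{-cn}$ the oracle log-likelihood ratio lies between $\xi\T\theta-Cn\|\theta\|^2$ and $\xi\T\theta-cn\|\theta\|^2$ for all $\|\theta\|\le\eps$. With $\beta=c/2$, the logarithm in (v) is then at most $C(1+\|\xi\|^2/n)$. On the exceptional event it is at most $\beta n\eps^2$. Thus (v) holds with $N\delta^2=O(1)$, and Theorem~\ref{thm:general} bounds the expected divergence by $C\eps\to0$.
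\end{proof}

\end{document}
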